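\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\dtp}[2]{\langle {#1}, {#2} \rangle}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\wb}{\overline{\vec w}}
\newcommand{\sumT}{\sum_{t=1}^T}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE \bf A Short Proof of the Optimistic Regret Bound\\ for Online Non-stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the policy regret bound of Mhaisen and Iosifidis for \texttt{OptFTRL-C}, a controller that uses untrusted forecasts of future costs. The known proof passes through learning with memory and then invokes a general theorem on self-tuned optimistic learning with delays. We replace that theorem with one induction on the regret itself. Look back until the squared steps of the policy add up to the squared diameter of the policy set. This movement cancels the regret of all slots whose feedback was complete when it began, and the Cauchy--Schwarz inequality handles the errors made while moving. The algorithm and the assumptions are unchanged, and the constants improve.
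\end{abstract}

\section{Introduction}
We consider the online Non-stochastic Control (NSC) problem of \cite{agarwal}. In slot $t$, a learner sees a state $\vec x_t\in\mathbb R^{d_x}$ and picks an action $\vec u_t\in\mathbb R^{d_u}$. It then learns the cost function $c_t$, pays $c_t(\vec x_t,\vec u_t)$, and moves to
\begin{equation}
\vec x_{t+1}=A\vec x_t+B\vec u_t+\vec w_t. \label{eq:lti}
\end{equation}
The matrices $A,B$ are known, while the costs and the disturbances, $\|\vec w_t\|\le w$, are adversarial. Performance is measured by the \emph{policy regret}
\begin{equation*}
\mathcal R_T\doteq\sumT c_t(\vec x_t,\vec u_t)-\min_{\pi\in\Pi}\sumT c_t\big(\vec x_t(\pi),\vec u_t(\pi)\big),
\end{equation*}
where $(\vec x_t(\pi),\vec u_t(\pi))$ is the trajectory of a fixed policy $\pi$ under the same disturbances.

Mhaisen and Iosifidis \cite{mi} gave the learner forecasts of the upcoming costs. Their main theorem bounds the regret of their controller, \texttt{OptFTRL-C}, by the forecast errors. The bound is $\mathcal O(1)$ for exact forecasts and $\mathcal O(\sqrt T)$ for arbitrary bounded ones.

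\subsection{Motivation}
Written out in full, the proof of that theorem has four stages. The states are truncated to obtain losses with memory \cite[Lem.~1]{mi}. These are converted to losses with delayed feedback \cite[Lem.~2]{mi}. The regret of optimistic Follow the Regularized Leader (FTRL) is bounded through a sum of terms $\min\{a_t,b_t/\lambda_t\}$, where $\lambda_t$ is the regularization weight \cite[Thm.~10]{flaspohler}. Finally, this sum is estimated by an induction that squares its partial sums, telescopes them, and solves a quadratic inequality \cite[Lem.~22]{flaspohler}.

The last two stages, which \cite{mi} imports as \cite[Thm.~11]{flaspohler}, hold the difficulty. With memory $d$, the weight $\lambda_t$ knows the errors only up to slot $t-d-1$. It can therefore be tiny, or zero, when a large error arrives, and the usual summation lemma for adaptive step sizes does not apply to $b_t/\lambda_t$. We ask: \textit{can the theorem be proved without forming these ratios at all?}

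\subsection{Contributions}
We show that it can. The optimality condition of the update charges the learner linearly for each step it takes, and credits it quadratically. The ratios arise when the credit of a slot is spent on the charge of that same slot. We spend it on the \emph{past} instead. Since $\lambda_t$ is proportional to the bound that we want at slot $t-d-1$, a fixed amount of movement from slot $t$ onward repays that entire bound.

The resulting proof needs no per-slot maximization, no summation or tuning lemma, and no quadratic inequality. The control part reduces to subtracting two trajectories, and no result from online learning is assumed. Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:main} states and proves the theorem, and Sec.~\ref{sec:example} shows that its dependence on $d$ is necessary.

\section{Related Work}\label{sec:related}
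The first NSC bounds \cite{agarwal} rely on online learning with memory \cite{anava}, and control was linked to delayed feedback in \cite{foster}. The model, the algorithm and the theorem studied here are from \cite{mi}, as is the regrouping of costs by decision in Lemma~\ref{lem:control}. This approach has since been extended to time-varying constraints \cite{abdullah1} and to dynamic regret \cite{abdullah2}. The latter work regroups gradients rather than functions, as we do. Both extensions rely on the delayed-feedback bounds of \cite{flaspohler}.

The closest analysis is that of Flaspohler et al.\ \cite{flaspohler}. We keep two of its ideas: missing feedback can be counted as hint error, and the weight $\lambda_t$ inductively dominates the bound accumulated $d+1$ slots earlier. Their theorem also covers general regularizers and Huber-type error terms, which \cite{mi} does not use and we do not reprove.

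Our one-step inequality \eqref{eq:step} is a standard computation for optimistic FTRL \cite{rakhlin,joulani,orabona}. Its negative movement terms are commonly retained in order to absorb gradient variation, in games \cite{syrgkanis}, in universal convex optimization \cite{kavis}, and recently in games with delays \cite{esposito}. The step that we have not seen elsewhere is to cut the horizon according to the remaining movement, and to cancel the regret before the cut with these terms.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We follow \cite{mi}. The norm $\|\cdot\|$ and the product $\dtp{\cdot}{\cdot}$ are Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $h_{a:b}\doteq\sum_{t=a}^b h_t$, with empty sums equal to zero. We take $\vec x_1=\vec 0$, $\vec w_t=\vec 0$ for $t\le0$, and $c_t=0$ outside $1\le t\le T$.

\textbf{DAC policy class.} Let $\wb_{t-1}$ stack $\vec w_{t-1},\dots,\vec w_{t-p}$, so that $\|\wb_{t-1}\|\le pw$. The class $\Pi$ consists of the Disturbance Action Controllers (DAC) $\vec u_t=M\wb_{t-1}$ with
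\begin{equation*}
M\in\mathcal M\doteq\{M\in\mathbb R^{d_u\times d_xp}:\|M\|\le\kappa_M\}.
\end{equation*}
The learner plays $\vec u_t=M_t\wb_{t-1}$ with $M_t\in\mathcal M$.

\begin{assumption}
$\|A\|_{\rm op}\le1-\delta$ with $\delta\in(0,1]$, and $\|B\|\le\kappa_B$.
\end{assumption}

\textbf{Cost functions.} The theorem of \cite{mi} concerns linear costs.

\begin{assumption}
$c_t(\vec x,\vec u)=\dtp{\vec\alpha_t}{\vec x}+\dtp{\vec\beta_t}{\vec u}$, where $\|\vec\alpha_t\|\le\alpha$ and $\|\vec\beta_t\|\le\beta$.
\end{assumption}

\textbf{Predictions.} Before choosing $M_t$, the learner receives forecasts of $(\vec\alpha_\tau,\vec\beta_\tau)$ for $t\le\tau\le t+d$. They are arbitrary and may be revised in every slot. Any expression attached to decision $t$ uses the forecasts available for that decision.

\section{Online Control with Optimistic FTRL}\label{sec:main}
We first recall the controller. The gradient of the cost of slot $t$ with respect to $M_{t-i}$ is\footnote{The displayed gradient in \cite{mi} has $\wb_{t-i-2}$. Differentiating the partial costs defined there gives $\wb_{t-i-1}$, which we use.}
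\begin{equation*}
G_t^{(i)}\doteq
\begin{cases}
\vec\beta_t\wb_{t-1}^\top & \text{if } i=0,\\
B^\top(A^{i-1})^\top\vec\alpha_t\wb_{t-i-1}^\top & \text{if } i\ge1.
\end{cases}
\end{equation*}
The assumptions give $\|G_t^{(0)}\|\le\beta pw$ and
\begin{equation}
\|G_t^{(i)}\|\le\alpha\kappa_Bpw(1-\delta)^{i-1},\qquad i\ge1.\label{eq:decay}
\end{equation}
Substituting the forecasts for $\vec\alpha_t,\vec\beta_t$ gives $\tilde G_t^{(i)}$, with error $\Delta_t^{(i)}\doteq\|G_t^{(i)}-\tilde G_t^{(i)}\|$.

The \emph{forward gradient} is $G_t\doteq\sum_{j=0}^dG_{t+j}^{(j)}$. The \emph{hint} $H_t$ is obtained from
\begin{equation}
G_{t-d:t}=\sum_{k=t-d}^t\ \sum_{j=0}^dG_{k+j}^{(j)}\label{eq:hint}
\end{equation}
by replacing each unobserved term, namely each term with $k+j\ge t$, by $\tilde G_{k+j}^{(j)}$. Its error is $\Delta_t\doteq\|G_{t-d:t}-H_t\|$, and $\Delta_t\doteq0$ for $t\le0$. We accumulate these errors in two ways:
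\begin{equation*}
W_n\doteq\max_{t\le n}\Delta_{t-d:t-1},\qquad
Q_n\doteq\Big(\sum_{t\le n}\Delta_t^2\Big)^{1/2}.
\end{equation*}
Both are non-decreasing in $n$ and vanish for $n\le0$. In this notation, the update of \cite{mi} is
\begin{align}
\lambda_t&=\big(4W_{t-d-1}+\sqrt5\,Q_{t-d-1}\big)/\kappa_M,\label{eq:lambda}\\
M_t&\in\argmin_{M\in\mathcal M}\Big\{\dtp{G_{1:t-d-1}+H_t}{M}+\frac{\lambda_t}2\|M\|^2\Big\}.\label{eq:update}
\end{align}
Ties are broken arbitrarily. The objective vanishes at $t=1$, so any initial $M_1\in\mathcal M$ is allowed. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{\texttt{OptFTRL-C} \cite{mi}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Obtain forecasts of $c_t,\dots,c_{t+d}$ and form $H_t$
\STATE Compute $\lambda_t$ and $M_t$ from \eqref{eq:lambda} and \eqref{eq:update}
\STATE Play $\vec u_t=M_t\wb_{t-1}$
\STATE From $c_t$ and $\vec x_{t+1}$, recover $G_{t-d}$, $\Delta_{t-d}$ and $\vec w_t$
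\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
\textit{Let Assumptions 1 and 2 hold. Fix $\epsilon>0$ and a non-negative integer $d\ge\frac1\delta\log\frac{zT}{\delta\epsilon}$, where $z\doteq w(\kappa_B\kappa_Mp+1)$. For all costs, disturbances and forecasts, \texttt{OptFTRL-C} satisfies}
\begin{equation}
\mathcal R_T\le4\kappa_M(W_T+Q_T)+2\alpha\epsilon.\label{eq:sharp}
\end{equation}
\textit{Moreover, $\Delta_t\le D_t\doteq\sum_{i=0}^d\sum_{j=i}^d\Delta_{t+i}^{(d-j+i)}$, and}
\begin{equation}
\mathcal R_T\le4\kappa_M\big(1+\sqrt d\big)\sqrt{\sumT D_t^2}+2\alpha\epsilon.\label{eq:main}
\end{equation}
\end{theorem}

\textbf{Discussion.} This is \cite[Thm.~1]{mi} with explicit constants.

\underline{\textit{Strength of the bound}}: The result is stated in \cite{mi} as $\mathcal R_T=\mathcal O\big((\sum_tD_t^2)^{1/2}\big)$. What is proved there is $\Delta_t\le D_t$ together with
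\begin{equation*}
\mathcal R_T\le8\kappa_MW_T+2\sqrt5\,\kappa_MQ_T+2\alpha\epsilon,
\end{equation*}
so the $\mathcal O(\cdot)$ absorbs $2\alpha\epsilon$ and a dependence on $d$. Inequality \eqref{eq:sharp} improves both leading coefficients. By Sec.~\ref{sec:example}, no analysis of this algorithm can remove $W_T$ from \eqref{eq:sharp} or $\sqrt d$ from \eqref{eq:main}.

\underline{\textit{Best and worst cases}}: Exact forecasts give $\mathcal R_T\le2\alpha\epsilon$. If the forecasts only obey the norm bounds of Assumption~2, then \eqref{eq:decay} gives $D_t\le m\doteq2\beta pw+4\alpha\kappa_Bpw/\delta^2$, because superscript $j$ occurs $j+1$ times in $D_t$. Hence \eqref{eq:sharp} is at most $4\kappa_Mm(d+\sqrt T)+2\alpha\epsilon$. For $d=\mathcal O(\log T)$ this is $\mathcal O(\sqrt T)$, with no logarithmic factor.

The proof has two parts. Sec.~\ref{sec:A} expresses the policy regret through the forward gradients, and Sec.~\ref{sec:B} bounds the resulting sum.

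\subsection{Policy regret is linear regret}\label{sec:A}
\begin{lemma}\label{lem:control}
Let $M^\star$ parameterize the benchmark policy. Under the conditions of Theorem~\ref{thm:main},
\begin{equation*}
\mathcal R_T\le\sumT\dtp{G_t}{M_t-M^\star}+2\alpha\epsilon.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\vec x_t^\star$ be the state of the benchmark. Subtracting the two copies of \eqref{eq:lti} and unrolling gives
\begin{equation*}
\vec x_t-\vec x_t^\star=\sum_{i=1}^{t-1}A^{i-1}B(M_{t-i}-M^\star)\wb_{t-i-1}.
\end{equation*}
Since the costs are linear,
\begin{equation*}
\mathcal R_T=\sumT\sum_{i=0}^{t-1}\dtp{G_t^{(i)}}{M_{t-i}-M^\star}.
\end{equation*}
Grouped by $t-i$, the terms with $i\le d$ form the sum in the statement. By \eqref{eq:decay}, the other terms total at most
\begin{equation*}
2\kappa_MT\alpha\kappa_Bpw\frac{(1-\delta)^d}{\delta}\le\frac{2\alpha zT}{\delta}e^{-\delta d},
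\end{equation*}
which is at most $2\alpha\epsilon$ by the choice of $d$.
\end{proof}

\subsection{Recent movement cancels past regret}\label{sec:B}
\begin{lemma}\label{lem:main}
For every $M^\star\in\mathcal M$, the iterates \eqref{eq:update} satisfy
\begin{equation*}
\sumT\dtp{G_t}{M_t-M^\star}\le4\kappa_M(W_T+Q_T).
\end{equation*}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_M$, put $M_{T+1}\doteq M^\star$, and define
\begin{equation*}
R_n\doteq\sum_{t=1}^n\dtp{G_t}{M_t-M_{n+1}},\quad s_t\doteq\|M_{t+1}-M_t\|\le2\kappa.
\end{equation*}
Our goal is to bound $R_T$. For $t\le0$ we have $R_t=\Delta_t=\lambda_t=0$, and we set $s_t\doteq2\kappa$.

The linear coefficient in \eqref{eq:update} is within $\Delta_t$ of $G_{1:t}$. So first-order optimality of $M_t$, tested at $M_{t+1}\in\mathcal M$, gives for $1\le t\le T$
\begin{align}
&R_t-R_{t-1}=\dtp{G_{1:t}}{M_t-M_{t+1}}\notag\\
&\quad\le\Delta_ts_t+\lambda_t\dtp{M_t}{M_{t+1}-M_t}\notag\\
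&\quad=\Delta_ts_t-\frac{\lambda_t}2s_t^2+\frac{\lambda_t}2\big(\|M_{t+1}\|^2-\|M_t\|^2\big).\label{eq:step}
\end{align}
The last term telescopes once we use $\lambda_t\|M_t\|^2\ge\lambda_{t-1}\|M_t\|^2$. Thus, for all integers $a<n\le T$,
\begin{equation}
R_n\le\Big(R_a-\sum_{t=a+1}^n\frac{\lambda_t}2s_t^2\Big)+\frac{\kappa^2\lambda_n}2+\sum_{t=a+1}^n\Delta_ts_t.\label{eq:interval}
\end{equation}

We now prove $R_n\le4\kappa(W_n+Q_n)$ by strong induction on $n\le T$. Both sides vanish for $n\le0$. For $n\ge1$, let $\tau\le n$ be the largest index with $\sum_{t=\tau}^ns_t^2\ge4\kappa^2$, which exists because $s_0=2\kappa$. By maximality and $s_\tau\le2\kappa$,
\begin{equation}
4\kappa^2\le\sum_{t=\tau}^ns_t^2\le8\kappa^2.\label{eq:cut}
\end{equation}
Take $a=\tau-d-1$. The induction hypothesis, the definition \eqref{eq:lambda}, and the lower bound in \eqref{eq:cut} with $\lambda_t\ge\lambda_\tau$ give, in turn,
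\begin{equation*}
R_a\le4\kappa(W_a+Q_a)\le2\kappa^2\lambda_\tau\le\sum_{t=\tau}^n\frac{\lambda_t}2s_t^2.
\end{equation*}
Hence the bracket in \eqref{eq:interval} is non-positive, and
\begin{align*}
R_n&\le\frac{\kappa^2\lambda_n}2+\sum_{t=\tau-d}^{\tau-1}\Delta_ts_t+\sum_{t=\tau}^n\Delta_ts_t\\
&\le\Big(2\kappa W_n+\frac{\sqrt5}2\kappa Q_n\Big)+2\kappa W_n+\sqrt8\,\kappa Q_n.
\end{align*}
The three terms are bounded by \eqref{eq:lambda}, by $s_t\le2\kappa$, and by Cauchy--Schwarz with the upper bound in \eqref{eq:cut}, respectively. Since $\sqrt5/2+\sqrt8<4$, the induction is complete.
\end{proof}

Theorem~\ref{thm:main} now follows.

\begin{proof}
Lemmas~\ref{lem:control} and~\ref{lem:main} give \eqref{eq:sharp}. Setting $i=k+j-t$ in \eqref{eq:hint} shows that the replaced terms are exactly $G_{t+i}^{(j)}$ with $0\le i\le j\le d$. By the triangle inequality,
\begin{equation*}
\Delta_t\le\sum_{i=0}^d\sum_{j=i}^d\Delta_{t+i}^{(j)}=D_t,
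\end{equation*}
where the equality reverses the order of the inner sum. Finally, $W_T\le\sqrt d\,Q_T$ by Cauchy--Schwarz, so \eqref{eq:sharp} implies \eqref{eq:main}.
\end{proof}

\section{Numerical Example}\label{sec:example}
The following instance can be computed by hand and is not needed for the proof. It adapts the classical alternating sequence that defeats Follow the Leader \cite{shalev}. Consider a scalar system with $A=0$, $B=p=\kappa_M=1$, $w_t=1$ for $t\ge1$, and $\alpha_t=0$. Let $d\ge1$ and $T\ge d+3$, and let all forecasts be zero. Set
\begin{equation*}
\beta_2=1,\qquad\beta_t=2(-1)^t\quad\text{for }3\le t\le d+2,
\end{equation*}
and $\beta_t=0$ otherwise. Then $G_t=\beta_t$, $\Delta_t=D_t=|\beta_t|$, and the linear coefficient in \eqref{eq:update} is $\beta_{1:t-1}$.

For $3\le t\le d+2$, we have $\lambda_t=0$ and $\beta_{1:t-1}=(-1)^{t-1}$. In each of these $d$ slots the learner plays $M_t=(-1)^t$ and pays $2$. It pays at least $-1$ in slot $2$, while the benchmark pays $-|\beta_{1:T}|=-1$ in total. Therefore
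\begin{equation*}
\mathcal R_T\ge2d=W_T,\qquad Q_T=\sqrt{\sumT D_t^2}=\sqrt{4d+1}.
\end{equation*}
So \eqref{eq:sharp} and \eqref{eq:main} are both tight for \texttt{OptFTRL-C} up to absolute constants. In particular, the constant hidden in \cite[Thm.~1]{mi} must grow like $\sqrt d$.

\section{Conclusion}
The optimistic guarantee of \texttt{OptFTRL-C} follows from the linearity of the dynamics, the optimality condition of the update, and one induction. Cutting the horizon according to the movement of the policy removes the need to sum errors against outdated regularization weights. The delay then enters only through the $d$ slots just before the cut.

\end{document}
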